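\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Quantum Neighborhood Preserving Embedding without computing the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neighborhood Preserving Embedding (NPE) reduces the dimension of a data set while keeping the linear relations among nearby points. Pan et al. [Chin. Phys. B 31, 060304 (2022)] gave a quantum algorithm for NPE whose cost, under certain conditions, grows as $m^{3/2}$ in the number of points and polylogarithmically in their dimension. We give a simpler proof of their result. The main observation is that the whole weight matrix has a closed form containing a single pseudo-inverse, so it can be applied as a circuit and never has to be computed. Apart from Grover search, the proof then needs only one elementary lemma on Grover iterations, which we prove in full. The resulting complexity lies within the bound of Pan et al., and the error is measured against the exact classical solution.
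\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for search and for linear systems \cite{BBHT,HHL} have led to speedups for many tasks in machine learning. One such task is Dimensionality Reduction (DR), where quantum versions of principal component analysis \cite{LMR} and linear discriminant analysis \cite{CD} are known. Locally Linear Embedding (LLE) \cite{LLE} and its linear variant, Neighborhood Preserving Embedding (NPE) \cite{NPE}, pose a further problem. The matrix to be diagonalized is not part of the input. Each of its rows comes from a separate constrained least-squares problem.

He et al. treated these problems in LLE by calling a quantum linear system solver once for each row \cite{QLLE}. Liang et al. gave a variational algorithm for NPE \cite{Liang}. Pan et al. then gave a complete quantum NPE algorithm with an explicit complexity bound \cite{Pan}. Later, Li et al. used a block-encoding of the weight matrix for an exponential variant of NPE, but they first obtain its entries by the method of Pan et al. \cite{Li}.

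The proof in Ref.~\cite{Pan} is long, largely because it writes the weights down. For each point it prepares normalized difference states by parallel fixed-point amplification, builds a density matrix from them, inverts that matrix with an advanced linear system solver, and reads the answer by tomography. The other steps use quantum counting, singular value estimation, minimum finding, Hamiltonian simulation and phase estimation.

In this paper, we prove the same result without any of these tools. Once the constraint on the weights is removed by centering, all rows of the weight matrix are given by one pseudo-inverse, with no row-dependent renormalization left to estimate (Lemma~\ref{le:W}). The final regression is another pseudo-inverse, and a spectral window selects the eigenvectors in between. Both operations are short linear combinations of Grover iterations (Lemma~\ref{le:tool}).

Lemma~\ref{le:tool} is not new. It is a special case of quantum singular value transformation \cite{LC,GSLW}, and our proof follows the Chebyshev approach to inversion \cite{CKS} and to filtering \cite{LT}, with a power of the Dirichlet kernel as the filter (compare Ref.~\cite{DLS}). Eliminating a linear constraint is a textbook device \cite{LH}. Ridge regression through a stacked matrix appears in Refs.~\cite{SX,CMP}, and moving a filter along the spectrum appears in Ref.~\cite{GTC}. From Ref.~\cite{Pan} we keep the search over pairs of points and the maximally entangled initial state. Our contribution is Eq.~(\ref{eq:closed}) and the shorter proof that it allows.

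Section~\ref{sec:review} recalls NPE. Section~\ref{sec:alg} states the theorem, treats the three steps of NPE in Secs.~\ref{sec:A}--\ref{sec:C}, and finishes the proof in Sec.~\ref{sec:D}. Section~\ref{sec:con} concludes, and Appendix~\ref{app} proves Lemma~\ref{le:tool}.

\section{Review of the classical NPE}
\label{sec:review}

Let $X\in\mathbb{R}^{m\times n}$ have rows $\mathbf{x}_0^T,\dots,\mathbf{x}_{m-1}^T$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $B^+$ for the Moore--Penrose inverse of $B$. NPE in its spectral regression form \cite{NPE,SR} has three steps.

Step 1: For a given radius $r$, find the sets $Q_i=\{j\ne i:\|\mathbf{x}_i-\mathbf{x}_j\|\le r\}$. Put $k^{(i)}=|Q_i|$. Note that $j\in Q_i$ if and only if $i\in Q_j$.

Step 2: Let $\mathbf{1}_i\in\mathbb{R}^m$ be the indicator vector of $Q_i$. Let $C^{(i)}_{jl}=(\mathbf{x}_i-\mathbf{x}_j)^T(\mathbf{x}_i-\mathbf{x}_l)$ for $j,l\in Q_i$, with all other entries zero. Row $i$ of the weight matrix $W$ is the transpose of
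\begin{equation}
\label{eq:Wi}
W_i=\frac{[C^{(i)}]^{+}\mathbf{1}_i}{\mathbf{1}_i^T[C^{(i)}]^{+}\mathbf{1}_i}.
\end{equation}

Step 3: Let $\sigma_1\le\sigma_2\le\cdots$ be the nonzero singular values of $D=I-W$, with real unit right singular vectors $\mathbf{z}_1,\mathbf{z}_2,\dots$. For a given $\alpha\ge0$, the transformation matrix is $A=(\mathbf{a}_1,\dots,\mathbf{a}_d)$, where
\begin{equation}
\mathbf{a}_j=R\,\mathbf{z}_j,\qquad R=(X^TX+\alpha I)^{+}X^T .
\end{equation}
The quantum task is to prepare the states $\ket{\mathbf{a}_j}=\mathbf{a}_j/\|\mathbf{a}_j\|$.

\section{Quantum algorithm for NPE}
\label{sec:alg}

We work in the model of Ref.~\cite{Pan}. The data are held in a QRAM structure \cite{KP} that supplies the norms $\|\mathbf{x}_i\|$ and the map $\ket{i}\ket{0}\mapsto\ket{i}\ket{\mathbf{x}_i}$ in polylogarithmic time. Classical intermediate results can be written to QRAM. Put $h=\max_i\|\mathbf{x}_i\|$ and $\epsilon_0=\min_{i\ne j}\|\mathbf{x}_i-\mathbf{x}_j\|>0$.

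Ref.~\cite{Pan} introduces its conditions in the course of the analysis, some of them implicitly. We collect them here and indicate where each is used there.

(C1) $r$ and $\alpha$ are constants, $k^{(i)}=\Theta(k)$, and $1\le k^{(i)}<m-1$. For some constant $\epsilon_1>0$, no squared distance lies in $(r^2,r^2+\epsilon_1)$. (Its Sec.~III\,A decides neighborhood from squared distances with constant error $\epsilon_1$.)

(C2) $\mathbf{1}_i$ lies in the range of $C^{(i)}$, the nonzero eigenvalues of $C^{(i)}$ have ratio at most $\kappa_{\max}$, and the entries of $W$ are $O(1)$. (See its Lemma~4 and Secs.~III\,B\,2 and III\,C\,2.)

(C3) $\sigma_{j+1}-\sigma_j\ge g$ for $0\le j\le d$, where $\sigma_0=0$. (Its Sec.~III\,C tells the $\mathbf{z}_j$ apart by estimates of the $\sigma_j$ with error $\epsilon$, which requires $g\ge\epsilon$.)

(C4) The nonzero singular values of $X$ lie in $[\gamma,\kappa\gamma]$. The projections of $\mathbf{z}_1,\dots,\mathbf{z}_d$ on the column space of $X$ have norm $\Omega(1)$. (Its bound on the success probability of the regression takes each $\mathbf{z}_j$ to lie in that space.)

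The bounds above are given to the algorithm, except that $k$ need not be. The symbol $\tO$ hides factors polylogarithmic in $m,n,h,\kappa,\kappa_{\max},1/\epsilon_0,1/g$ and $1/\epsilon$.

\begin{theorem}
\label{th}
Assume (C1)--(C4) and let $0<\epsilon<1$. There is a quantum algorithm whose output is within trace distance $\epsilon$ of $\ket{\mathbf{a}_1}\otimes\cdots\otimes\ket{\mathbf{a}_d}$ and which, except with probability $\epsilon$, runs in time
\begin{equation}
\label{eq:ours}
\tO\left(h^2m^{3/2}k^{1/2}+\frac{h^2\sqrt m\,k^2\kappa_{\max}\kappa}{g^2\epsilon_0^2}+\frac{mk\kappa^2}{g}\right).
\end{equation}
In particular, for $g\ge\epsilon$ the time is within the bound of Ref.~\cite{Pan},
\begin{equation}
\label{eq:theirs}
\tO\left(h^2m^{3/2}k^{1/2}+\frac{d\,h^2mk^2\kappa_{\max}\kappa^2}{\epsilon^4\epsilon_0^2}\right).
\end{equation}
\end{theorem}

All approximations in the proof are controlled by one number $\delta\le1/2$. It is fixed in Sec.~\ref{sec:D} and satisfies $\ell:=\lceil\log_2(1/\delta)\rceil=\tO(1)$. As usual, we neglect the rounding of rotation angles to $\tO(1)$ bits.

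\subsection{Quantum algorithm to find the nearest neighbors}
\label{sec:A}

\begin{definition}[\cite{LC,GSLW}]
A $(\nu,T)$-encoding of a real matrix $B$ is a circuit $U$ of cost $T$ with $\Pi'U\Pi=B/\nu$. Here $\Pi$ and $\Pi'$ project onto the subspaces in which specified ancilla qubits are zero. We call $\nu$ the normalization.
\end{definition}

We use the standard rules for encodings. Reversing the circuit encodes $B^T$. Composing circuits with separate ancillas encodes a product, and the normalizations multiply. Running circuits under the control of an ancilla in superposition encodes $\sum_sc_sB_s$ with normalization $\sum_s|c_s|\nu_s$. In both cases the costs add.

\subsubsection{Algorithm details}

The QRAM and one rotation, with amplitude $\|\mathbf{x}_i\|/h$, give an $(h,\tO(1))$-encoding of $\ket{i}\mapsto\ket{i}\otimes\mathbf{x}_i$. The difference of two such maps is
\begin{equation}
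E:\ket{i,j}\mapsto\ket{i,j}\otimes(\mathbf{x}_i-\mathbf{x}_j),
\end{equation}
which therefore has a $(2h,\tO(1))$-encoding.

On input $\ket{i,j}$, this circuit leaves its ancillas in zero with probability $\|\mathbf{x}_i-\mathbf{x}_j\|^2/4h^2$. Run it $4h^2\mu$ times and count these events. The mean count is at most $\mu r^2$ for neighbors and at least $\mu(r^2+\epsilon_1)$ for other pairs $i\ne j$. By the Chernoff bound, some $\mu=O(\ell)$ suffices to decide whether $j\in Q_i$ with error probability $\delta$. Performing the test coherently, flipping the phase and uncomputing gives a marking oracle with error $2\sqrt\delta$.

We apply Grover search to the $m^2$ pairs. Each pair found is stored and is no longer marked.

\subsubsection{Complexity analysis}

If $u\ge1$ out of $N$ items are marked, Grover search finds one with $O(\sqrt{N/u})$ expected oracle calls, even if $u$ is unknown \cite{BBHT}. Interleaving $O(\ell)$ independent searches gives $\tO(\sqrt{N/u})$ calls with probability $1-\delta$. We stop when $\tO(\sqrt N)$ calls produce nothing. There are $K=\Theta(mk)$ neighbor pairs, so all the $Q_i$ are found in time
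\begin{equation}
\label{eq:T1}
\tO\Big(h^2\sum_{u=1}^{K}\frac{m}{\sqrt u}\Big)=\tO(h^2m^{3/2}k^{1/2}).
\end{equation}

\subsection{Quantum algorithm to apply the weight matrix $W$}
\label{sec:B}

\subsubsection{Algorithm details}

Let $\mathbf{q}_i=\mathbf{1}_i/\sqrt{k^{(i)}}$ and $\Lambda=\mathrm{diag}(k^{(i)})$. The stored neighbor lists give a $(1,\tO(1))$-encoding of the isometry $V:\ket{i}\mapsto\ket{i}\otimes\mathbf{q}_i$. Define
\begin{equation}
F=(V^T\otimes I)E,\qquad H=F(I-VV^T).
\end{equation}
Both have $(O(h),\tO(1))$-encodings, and both are block diagonal in $i$. Column $j$ of the block $F_i$ is $(\mathbf{x}_i-\mathbf{x}_j)/\sqrt{k^{(i)}}$ for $j\in Q_i$, and zero otherwise. Thus
\begin{equation}
F_i^TF_i=C^{(i)}/k^{(i)},\qquad H_i=F_i(I-\mathbf{q}_i\mathbf{q}_i^T).
\end{equation}

\begin{lemma}
\label{le:W}
With $\mathrm{SWAP}\ket{i,j}=\ket{j,i}$, we have
\begin{equation}
\label{eq:closed}
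W^T=\Lambda^{1/2}\,V^T\,\mathrm{SWAP}\,(I-H^+F)\,V\Lambda^{-1/2}.
\end{equation}
Every nonzero singular value of $H$ is at least $\Delta_H=\epsilon_0/\sqrt{\kappa_{\max}\max_ik^{(i)}}$.
\end{lemma}

\begin{proof}
Fix $i$ and drop it from $F_i,H_i,\mathbf{q}_i,C^{(i)}$. By (C2), $\mathbf{q}$ is orthogonal to $\ker C=\ker F$. Hence $\ker H=\mathrm{span}(\mathbf{q})\oplus\ker C$, and
\[
(\ker H)^\perp=\mathrm{range}(C)\cap\mathbf{q}^\perp .
\]
On this space $\|H\mathbf{v}\|^2=\mathbf{v}^TC\mathbf{v}/k^{(i)}$. Since $C$ has a diagonal entry of size at least $\epsilon_0^2$, its nonzero eigenvalues are at least $\epsilon_0^2/\kappa_{\max}$. This proves the second claim.

Let $\mathbf{y}=\sqrt{k^{(i)}}\,W_i$. By Eq.~(\ref{eq:Wi}), $\mathbf{y}\in\mathrm{range}(C)$, $\mathbf{q}^T\mathbf{y}=1$ and $C\mathbf{y}\propto\mathbf{q}$. So $\mathbf{v}=\mathbf{q}-\mathbf{y}$ lies in $(\ker H)^\perp$, and
\[
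H^T(F\mathbf{q}-H\mathbf{v})=H^TF\mathbf{y}=(I-\mathbf{q}\mathbf{q}^T)C\mathbf{y}/k^{(i)}=0 .
\]
These two properties characterize $\mathbf{v}=H^+F\mathbf{q}$. Therefore $\mathbf{y}=(I-H^+F)\mathbf{q}$.

Returning to the full matrices, we have shown that
\begin{equation}
\label{eq:rows}
(I-H^+F)V\Lambda^{-1/2}\ket{i}=\sum_{j\in Q_i}W_{ij}\ket{i,j}.
\end{equation}
If $j\in Q_i$, then $i\in Q_j$, so $\Lambda^{1/2}V^T\ket{j,i}=\ket{j}$. Equation~(\ref{eq:closed}) follows.
\end{proof}

The next lemma supplies the pseudo-inverse and everything else that we shall need. Whenever we use it, we first enlarge $\nu$ by a constant factor so that its norm hypothesis holds.

\begin{lemma}
\label{le:tool}
Let $B$ have a $(\nu,T)$-encoding with $\|B\|\le\nu/2$, and let $0<\Delta\le\nu$. Each of the following is available at cost $\tO(\nu T/\Delta)$.

(a) \emph{Inverse.} An encoding, with normalization $\tO(1/\Delta)$, of a matrix $B'$ such that $\|(B'-B^+)\mathbf{y}\|\le\delta\|\mathbf{y}\|/\Delta$ for all $\mathbf{y}$ orthogonal to the left singular vectors of $B$ with singular values in $(0,\Delta)$.

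(b) \emph{Window.} For $0\le t\le\nu/2$, an encoding of $f_t(\sqrt{B^TB})$ with normalization $2$. The function $f_t\ge0$ on $[0,\nu/2]$ depends only on $t,\nu,\Delta,\ell$. It satisfies $f_t(\sigma)\ge1/2$ for $|\sigma-t|\le\Delta/(12\ell)$, and $f_t(\sigma)\le\delta$ for $|\sigma-t|\ge\Delta$.

(c) \emph{Amplification.} If $B=\mathbf{b}$ is a column vector, a procedure that either reports failure or outputs $\mathbf{b}/\|\mathbf{b}\|$. It always fails if $\mathbf{b}=0$, and it succeeds with probability at least $1-\delta$ if $\|\mathbf{b}\|\ge\Delta$.

Moreover, if $B/\nu$ changes by $\eta$ in norm and keeps norm at most $1/2$, then the matrix in (b) and the outcome of (c), in trace distance, change by $\tO(\eta\nu/\Delta)$.
\end{lemma}

The proof is in Appendix~\ref{app}. We apply part (a) to $H$ with $\Delta=\Delta_H$ and insert the result in Eq.~(\ref{eq:closed}).

\subsubsection{Complexity analysis}

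Put
\begin{equation}
L=h\sqrt{k\kappa_{\max}}/\epsilon_0=\Theta(h/\Delta_H).
\end{equation}
Note that $L=\Omega(1)$, since $\epsilon_0\le2h$. The factor $I-H^+F$ has normalization $\tO(L)$ and cost $\tO(L)$. The diagonal factors are controlled rotations, whose normalizations have product $O(1)$ by (C1). We thus obtain an $(\tO(L),\tO(L))$-encoding of a matrix within $O(L\delta)$ of $D=I-W$.

\subsection{Quantum algorithm to compute the transformation matrix $A$}
\label{sec:C}

In this subsection we treat the encodings of $D$ and $R$ as exact, and we treat $f_t(\sigma)$ as zero for $|\sigma-t|\ge\Delta$. The errors are restored in Sec.~\ref{sec:D}.

\subsubsection{Algorithm details}

We first encode $R$. Projecting the first register of $\ket{i}\mapsto\ket{i}\otimes\mathbf{x}_i$ on the uniform superposition gives an $(h\sqrt m,\tO(1))$-encoding of $X^T$. By (C1), some two points are more than $r$ apart. Hence
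\begin{equation}
\label{eq:alpha}
r/2<h\le\|X\|\le\kappa\gamma,\qquad \sqrt\alpha=O(\kappa\gamma).
\end{equation}
So the stacked matrix $Y=\binom{X}{\sqrt\alpha I}$ has an $(O(\sqrt m\kappa\gamma),\tO(1))$-encoding, and
\[
R\mathbf{z}=(Y^TY)^+Y^T\tbinom{\mathbf{z}}{0}=Y^+\tbinom{\mathbf{z}}{0}.
\]
Put $\bar\gamma=\sqrt{\gamma^2+\alpha}$. A singular value of $Y$ in $(0,\bar\gamma)$ can only come from some $\mathbf{v}\in\ker X$. Its left singular vector $\binom{0}{\mathbf{v}}$ is orthogonal to $\binom{\mathbf{z}}{0}$. Lemma~\ref{le:tool}(a) with $\Delta=\bar\gamma$ therefore gives an $(\tO(1/\bar\gamma),\tO(\sqrt m\kappa))$-encoding of $R$, up to error $\delta/\bar\gamma$.

For $\xi\in[\gamma,\kappa\gamma]$ we have
\[
\frac{\xi^2+\alpha}{\bar\gamma\,\xi}\le\frac{\xi}{\gamma}+\frac{\sqrt\alpha}{\xi}=O(\kappa).
\]
The nonzero singular values of $R$ have the form $\xi/(\xi^2+\alpha)$, so (C4) gives
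\begin{equation}
\label{eq:norm}
\|\mathbf{a}_j\|=\Omega\big(1/(\kappa\bar\gamma)\big),\qquad 1\le j\le d.
\end{equation}

Next take the window of Lemma~\ref{le:tool}(b) for $D$, with $\Delta=g/2$. Apply the window and then $R$ to the first register of $m^{-1/2}\sum_i\ket{i,i}$. This state equals $m^{-1/2}\sum_{\mathbf{z}}\mathbf{z}\otimes\mathbf{z}$ for any real orthonormal basis $\{\mathbf{z}\}$. So for $t\ge g$ we have encoded the vector
\begin{equation}
\mathbf{b}_t=\frac1{\sqrt m}\sum_{j:\,|\sigma_j-t|<g/2}f_t(\sigma_j)\,\mathbf{a}_j\otimes\mathbf{z}_j .
\end{equation}
Let $w=g/(24\ell)$. If $|\sigma_j-t|\le w$ for some $1\le j\le d$, then $\|\mathbf{b}_t\|\ge c/(\sqrt m\kappa\bar\gamma)$ for a constant $c>0$, by Eq.~(\ref{eq:norm}). An \emph{attempt at $t$} is the procedure of Lemma~\ref{le:tool}(c) for $\mathbf{b}_t$, with this lower bound as $\Delta$.

Start at $t=g$. After a failed attempt, increase $t$ by $w$. After a successful one, output the first register and increase $t$ by $g$. We claim that, while the $j$th output is being sought,
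\begin{equation}
\label{eq:inv}
\sigma_{j-1}+g/2\le t\le\sigma_j ,
\end{equation}
except with probability $d\delta$ over the whole run.

The claim holds at the start by (C3). In the range (\ref{eq:inv}), only the term $\mathbf{a}_j\otimes\mathbf{z}_j$ can occur in $\mathbf{b}_t$, so a success outputs exactly $\ket{\mathbf{a}_j}$. A failure can move $t$ beyond $\sigma_j$ only if $t>\sigma_j-w$, and such an attempt fails with probability at most $\delta$. A success requires $t>\sigma_j-g/2$, and then $\sigma_j+g/2<t+g\le\sigma_{j+1}$. This proves the claim. The outputs are thus $\ket{\mathbf{a}_1},\dots,\ket{\mathbf{a}_d}$, in order.

\subsubsection{Complexity analysis}

The window costs $\tO(L^2/g)$, so $\mathbf{b}_t$ has an encoding with normalization $\tO(1/\bar\gamma)$ and cost $\tO(L^2/g+\sqrt m\kappa)$. An attempt uses it $\tO(\sqrt m\kappa)$ times. Every row and column of $W$ has $O(k)$ nonzero entries of size $O(1)$, so $t\le\sigma_d\le\|D\|=O(k)$. There are therefore $\tO(k/g)$ attempts, of total cost
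\begin{equation}
\label{eq:T3}
\tO\left(\frac kg\cdot\sqrt m\,\kappa\left(\frac{L^2}{g}+\sqrt m\,\kappa\right)\right).
\end{equation}

\subsection{The total complexity and comparison}
\label{sec:D}

Algorithm~\ref{alg} collects the three parts.

\begin{algorithm}[H]
\caption{Quantum NPE with implicit weights}
\label{alg}
\begin{algorithmic}[1]
\Require $X$ in QRAM.
\Ensure $\ket{\mathbf{a}_1},\dots,\ket{\mathbf{a}_d}$.
\State List and store the sets $Q_i$ by Grover search.
\State Form the circuit for $D$ from Eq.~(\ref{eq:closed}), and the circuit for $R$ from $Y^+$. Set $t\gets g$.
\While{fewer than $d$ states have been output}
\State Make an attempt at $t$.
\State On success, output the first register and set $t\gets t+g$. On failure, set $t\gets t+w$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th}]
Adding Eqs.~(\ref{eq:T1}) and (\ref{eq:T3}) gives Eq.~(\ref{eq:ours}). Since $h/\epsilon_0\ge1/2$, it implies Eq.~(\ref{eq:theirs}) when $g\ge\epsilon$.

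It remains to restore the errors. Below, $P$ denotes a polynomial in $\ell$ and the parameters listed in the definition of $\tO$, which may change from line to line. The idealized algorithm, with an exact marking oracle and the exact vectors $\mathbf{b}_t$, is correct and meets the time bound except with probability $P\delta$. Each actual oracle call is within $2\sqrt\delta$ of the exact one. The encoded $D$ is within $O(L\delta)$ of the true one, so the window moves by at most $P\delta$, by the last statement of Lemma~\ref{le:tool}. Restoring the tails of $f_t$ adds $\delta$, and the encoded $\bar\gamma R$ is accurate to $\delta$. So the encoded $\bar\gamma\mathbf{b}_t$ is accurate to $P\delta$. By the same statement, each attempt is within trace distance $P\delta$ of the ideal attempt.

Within the time bound there are at most $P$ oracle calls and attempts. Their errors add up to at most $P\sqrt\delta$. This is at most $\epsilon$ for a choice of $\delta$ with $\ell=\tO(1)$.
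\end{proof}

If $h,k,\kappa,\kappa_{\max},1/\epsilon_0,1/g$ and $\log(1/\epsilon)$ are polylogarithmic in $mn$, the time is $\tO(m^{3/2})$. Against the classical cost $O(mnk^3+dm^2)$ used in Ref.~\cite{Pan}, this is the polynomial speedup in $m$ and the exponential speedup in $n$ stated there. The final formula of Ref.~\cite{Pan} does not display logarithms of the condition numbers, although its linear system solver incurs them. We have counted them in $\tO$.

Theorem~\ref{th} is somewhat stronger in two respects. First, Ref.~\cite{Pan} assigns an error $\epsilon$ to each sub-algorithm separately, whereas our $\epsilon$ includes the effect of the error in $W$ on the final states. Second, Eq.~(\ref{eq:ours}) separates the gap $g$ from the accuracy $\epsilon$ and is polylogarithmic in $1/\epsilon$.

The algorithm of Ref.~\cite{Pan} also produces the entries of $W$ along the way. If these are wanted, Eq.~(\ref{eq:rows}) encodes $W_i$ with normalization $\tO(L/\sqrt k)$. A Hadamard test with amplitude estimation \cite{BHMT} gives one entry to error $\epsilon/\sqrt k$ in time $\tO(L^2/\epsilon)$. All rows are then known to error $O(\epsilon)$ in time $\tO(h^2mk^2\kappa_{\max}/(\epsilon\epsilon_0^2))$, within the bound for the second sub-algorithm there.

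\section{Conclusion}
\label{sec:con}

We have proved the complexity bound of Pan et al. for quantum NPE from Grover search, one identity for the weight matrix, and one lemma on Grover iterations. The identity makes it unnecessary to solve and read out $m$ separate linear systems. The same weights occur in LLE, so Eq.~(\ref{eq:closed}) may also shorten other quantum algorithms based on local reconstruction.

\appendix
\section{The proof of Lemma~\ref{le:tool}}
\label{app}

\subsection{Grover iterations}

Let $\Pi'U\Pi=B/\nu$, and put $\Gamma=U^\dagger\Pi'U$ and $G=(2\Pi-I)(I-2\Gamma)$. Let $\mathbf{v}$ be a unit right singular vector with $B\mathbf{v}=\sigma\mathbf{u}$, and write $\sigma=\nu\sin\theta$ with $0\le\theta\le\pi/6$. We claim that
\begin{equation}
\label{eq:grover}
\begin{split}
\Pi G^s\mathbf{v}&=\cos(2s\theta)\,\mathbf{v},\\
\Pi'UG^s\mathbf{v}&=\sin((2s+1)\theta)\,\mathbf{u}.
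\end{split}
\end{equation}
If $\theta=0$, then $\Gamma\mathbf{v}=0$ and $G\mathbf{v}=\mathbf{v}$. Otherwise write $\mathbf{v}=\sin\theta\,\mathbf{e}+\cos\theta\,\mathbf{e}'$, with unit vectors $\mathbf{e}\in\mathrm{range}(\Gamma)$ and $\mathbf{e}'\in\ker\Gamma$. Since $\Pi\Gamma\mathbf{v}=\sin^2\theta\,\mathbf{v}$, the operator $\Pi$ acts on the plane of $\mathbf{e},\mathbf{e}'$ as the projection on $\mathbf{v}$. So $G$ acts there as a product of two reflections, and
\[
G^s\mathbf{v}=\sin((2s+1)\theta)\,\mathbf{e}+\cos((2s+1)\theta)\,\mathbf{e}'.
\]
Together with $\Pi'U\mathbf{e}=\mathbf{u}$ and $\Pi'U\mathbf{e}'=0$, this gives Eq.~(\ref{eq:grover}).

Put $N=\lceil2\nu/\Delta\rceil$ and $S=N\ell\le3\nu\ell/\Delta$. A combination $\sum_{s\le S}c_sG^s$ has an encoding with normalization $\sum_s|c_s|$ and cost $\tO(ST)$, obtained by controlling the power of $G$ on a register holding $s$.

\subsection{The three procedures}

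Define
\begin{equation}
\varphi(\theta)=\Big|\frac1N\sum_{s=0}^{N-1}e^{2\mathrm{i}s\theta}\Big|^{2\ell}=\sum_{s=0}^{S}p_s\cos(2s\theta).
\end{equation}
Expanding the power shows that $p_s\ge0$, and $\sum_sp_s=\varphi(0)=1$. The $p_s$ are computed by $2\ell$ moving averages, in time $\tO(S)$. The geometric sum has modulus at most $1/|\sin\theta|$, so
\begin{equation}
\label{eq:tail}
0\le\varphi(\theta)\le4^{-\ell}\le\delta/2\quad\text{if }|\sin\theta|\ge\Delta/\nu .
\end{equation}

(a) Telescoping $2\sin\theta\sin((2j+1)\theta)=\cos(2j\theta)-\cos((2j+2)\theta)$ gives
\[
\frac{1-\varphi(\theta)}{\sigma}=\frac2\nu\sum_{s=0}^Sp_s\sum_{j=0}^{s-1}\sin((2j+1)\theta).
\]
The coefficients sum to at most $2S/\nu\le6\ell/\Delta$. The second line of Eq.~(\ref{eq:grover}), followed by transposition, therefore encodes $B'=\sum_{\sigma>0}\sigma^{-1}(1-\varphi(\theta))\mathbf{v}\mathbf{u}^T$. Equation~(\ref{eq:tail}) bounds the error.

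(b) Write $t=\nu\sin\tau$ with $0\le\tau\le\pi/6$, and set
\[
\begin{split}
f_t(\sigma)&=\varphi(\theta-\tau)+\varphi(\theta+\tau)\\
&=\sum_{s=0}^S2p_s\cos(2s\tau)\cos(2s\theta).
\end{split}
\]
The first line of Eq.~(\ref{eq:grover}) encodes this function with normalization $2$. For angles in $[0,\pi/6]$ we have $|\sin(\theta\pm\tau)|\ge|\sin\theta-\sin\tau|$, so Eq.~(\ref{eq:tail}) gives $f_t(\sigma)\le\delta$ when $|\sigma-t|\ge\Delta$. If $|\sigma-t|\le\Delta/(12\ell)$, then $|\theta-\tau|\le2|\sigma-t|/\nu\le1/(2S)$. Hence $f_t(\sigma)\ge\varphi(\theta-\tau)\ge\cos1>1/2$.

(c) As in Ref.~\cite{BBHT}, choose $s<N$ uniformly at random, apply $UG^s$ to the zero state and measure $\Pi'$. By Eq.~(\ref{eq:grover}), a success leaves $\mathbf{b}/\|\mathbf{b}\|$, and success is impossible if $\mathbf{b}=0$. If $\|\mathbf{b}\|\ge\Delta$, then $N\sin2\theta\ge N\sin\theta\ge2$, and the probability of success is
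\[
\frac1N\sum_{s=0}^{N-1}\sin^2((2s+1)\theta)=\frac12-\frac{\sin4N\theta}{4N\sin2\theta}\ge\frac38 .
\]
Repeat up to $2\ell$ times, discarding the state after each failure.

\subsection{Stability}

The blocks in Eq.~(\ref{eq:grover}) depend on $U$ only through $Z=B/\nu$. Following Ref.~\cite{GSLW}, we may therefore evaluate them with
\[
U=\begin{pmatrix}Z&\sqrt{I-ZZ^T}\\ \sqrt{I-Z^TZ}&-Z^T\end{pmatrix}.
\]
For $\|Z\|\le1/2$, the power series of the square root shows that this $U$ changes by $O(\eta)$ when $Z$ changes by $\eta$. The blocks then change by $O(S\eta)$. The matrix in (b) is a combination of blocks whose coefficients have total size at most $2$. Each round of (c) is determined by its success branch, which is one such block. Both therefore change by $\tO(\eta\nu/\Delta)$.\hfill$\square$

\end{document}
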